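# WHAT DO SHARED GENERATORS CONSTRAIN? UNIVERSAL APPROXIMATION BY CONSTANT-CONTROL FLOWS IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predicting an unobserved intervention requires structure that links it to observed ones. A shared-generator flow integrates $\dot z=V(z)\alpha$ for a constant condition code $\alpha$. It satisfies reversal and dose scaling exactly, and its velocity is additive across interventions. We study how much these properties restrict predictions when the state dimension is at least two and the fields are smooth but have no prescribed bound. In mean square, they restrict nothing: under any compactly supported law of states and nonzero codes, shared-generator flows approximate every square-integrable response. In the uniform norm, reversal and scaling survive, but additivity imposes no relation among finitely many directions. Given finitely many nonparallel codes and an arbitrary bounded Lipschitz field for each, two shared fields approximate all of these flows on compact sets of states and doses. Both statements fail in dimension one. As a consequence, under Gaussian noise and fixed design laws, no test of the model has power above its level, and training data do not reduce the minimax risk on unobserved codes. Matching flow Jacobians, or requiring volume-preserving fields of bounded speed, makes additivity a real constraint again.

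## 1 INTRODUCTION

Suppose two treatments have been measured separately, at every dose and from every initial state. A model assigns a vector field to each treatment and fits all the measurements closely. It predicts the combination by adding the two fields. How much does the close fit say about that prediction? And if the combination is then measured, could any outcome count against adding fields?

These questions underlie Mechanism-Preserving Transport (MPT), proposed by Anonymous (2026) for transitions that have no training examples. MPT weights shared vector fields by a condition code and integrates the result. Negating the code inverts the map, multiples of a code compose, and velocities add across codes. The authors find that different benchmarks favor different subsets of these constraints. Their bound for a new code assumes that the fields are already accurate, and they leave open how to select constraints from training data.

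Both issues depend on which responses the architecture can approximate. Counting functions suggests a small class. Two fields must account for every code in a plane, and a constant code leaves no room for the switching used in controllability arguments.

We show that this count is misleading in every dimension $d\ge2$. Different codes move through the same thin layers of state space at different speeds, so they average the same fields with different weights. The averages can be prescribed independently. A single pair of fields can therefore hold any finite number of unrelated dynamical systems, each recovered by its own constant code.

Our results allow the size and derivatives of the fields to grow as the tolerance shrinks. The contributions are:

- **Universality in mean square.** For $d\ge2$ and any compactly supported law of states and nonzero codes, MPT approximates every square-integrable response. This includes responses that violate reversal, scaling, and invertibility (Theorem 1).
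- **No further uniform constraint on finitely many directions.** For $d\ge2$, two shared fields uniformly approximate arbitrary flows assigned to finitely many nonparallel codes, on compact sets of states and doses (Theorem 2). No auxiliary coordinate is used. If the target preserves one coordinate, a dictionary can serve all nonnegative mixtures at once (Theorem 3).
- **Limits and remedies for choosing constraints.** With Gaussian noise and fixed design laws, the unrestricted model cannot be tested, and no selection rule is uniformly reliable on unobserved codes (Corollary 1). Jacobian accuracy restores transfer between codes. Volume preservation with bounded speed makes additivity survive limits (Propositions 2 and 3).

## 2 RELATED WORK

Anonymous (2026) note that one fixed-duration map need not determine its field. Their Proposition 4 transfers uniform field accuracy to the span of the observed codes. Theorem 2 shows that uniform accuracy of the flows, even at all doses in a bounded range, cannot replace that assumption.

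Control-linear systems have strong interpolation and approximation properties when the control varies in time (Cuchiero et al., 2020; Agrachev & Sarychev, 2022; Scagliotti, 2021). Time-dependent neural ODEs are also universal in $L^p$ (Li et al., 2023; Ruiz-Balet & Zuazua, 2023). Those results choose a control signal for each target. Here the controls are constant and prescribed, and one dictionary must serve all of them.

For a single autonomous flow, Liu et al. (2026) prove exact finite interpolation in dimension at least two, together with an obstruction to uniform approximation. Álvarez-López et al. (2026) suggest that discarding small sets might avoid such obstructions in $L^2$. The one-code case of Theorem 1 confirms this suggestion. Its last step adapts the familiar pattern of compressing cells and interpolating points. The new part is the simultaneous treatment of a continuum of codes.

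The weighted averages that we use are classical in the homogenization of ODEs and transport equations (Piccinini, 1978; Hou & Xin, 1992). Replacing a homotopy by successively finer oscillations follows Nash (1954) and Gromov (1986). We give a direct construction and do not invoke a general $h$-principle. Deducing untestability from density follows Bahadur & Savage (1956) and Shah & Peters (2020).

In perturbation modeling, von Kügelgen et al. (2025) obtain extrapolation guarantees for additive latent shifts. Such shifts commute, whereas MPT fields need not. Gijsen et al. (2026) observe unsupported interaction effects in trained conditional flows. Our results describe what the architecture permits and make no claim about what training selects.

## 3 SETTING

### 3.1 DICTIONARIES AND QUERIES

Let $\mathcal X$ be the smooth vector fields on $\mathbb R^d$ that are bounded and have bounded first derivatives. Write $\phi_t^u$ for the flow of $u$. A *dictionary* is a matrix field $V=[v_1,\dots,v_K]$ with columns in $\mathcal X$. Its prediction for a code $\alpha\in\mathbb R^K$ is

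$$T^V_\alpha=\phi_1^{V\alpha}.\tag{1}$$

In a code $t\alpha$, we call $t$ the dose and the line through $\alpha$ the direction. Every dictionary satisfies

$$T_0=\mathrm{Id},\qquad T_{-\alpha}=T_\alpha^{-1},\qquad T_{s\alpha}\circ T_{t\alpha}=T_{(s+t)\alpha}.\tag{2}$$

These identities each concern one direction. Different directions are linked by $V(\alpha+\beta)=V\alpha+V\beta$, which we call additivity.

### 3.2 HOW CODES SELECT DIFFERENT DYNAMICS

Write $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi]$. Consider a planar field $u=(b(\lambda y),n(\lambda y))$ with periodic profiles and $n>0$. A trajectory spends time proportional to $1/n$ at each phase. As $\lambda\to\infty$, the flow tends to translation with velocity $(\langle b/n\rangle,1)/\langle1/n\rangle$.

Take

$$v_1=(c\cos\lambda y,\ 1),\qquad v_2=\Big(0,\ \frac{2}{2+\cos\lambda y}\Big).\tag{3}$$

Both flows tend to translation with velocity $(0,1)$. Their sum has limiting velocity

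$$\frac{\big(c(8-2\sqrt{15}),\ \sqrt{15}\big)}{\sqrt{15}-2}\approx(0.136\,c,\ 2.07).$$

The combination drifts sideways at any desired rate, although neither treatment does. For fixed $c$, the speeds are bounded independently of $\lambda$. So are the flow Jacobians, because $\partial_x\phi_t^u=(1,0)$ and $D\phi_t^u\,u=u\circ\phi_t^u$.

This example adjusts one component of one constant velocity. The theorems below control every component of state-dependent targets.

## 4 WHICH TRANSITIONS CAN SHARED GENERATORS APPROXIMATE?

### 4.1 MEAN SQUARE: EVERY RESPONSE

Mean squared endpoint error is the criterion used to train and evaluate MPT on paired states.

**Theorem 1 (Mean-square universality).** *Let $d\ge2$, $K\ge1$, and let $B\subset\mathbb R^d$ be an open ball. Let $P$ be a probability measure with compact support in $B\times\mathbb R^K$ and $P(\alpha=0)=0$. For every Borel map $F:B\times\mathbb R^K\to B$ and every $\varepsilon>0$, there is a dictionary $V$, compactly supported in $B$, such that*

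$$\mathbb E_{(x,\alpha)\sim P}\,\big|T_\alpha^V(x)-F(x,\alpha)\big|^2<\varepsilon.$$

*In particular, shared-generator predictions are dense in $L^2(P;\mathbb R^d)$.*

**Remark (Why the exact identities do not interfere).** The identities (2) evaluate the model at its own outputs. Those outputs can lie in a set of very small probability under the evaluation law. A model can thus undo its own prediction exactly while acting quite differently on the true target nearby.

### 4.2 UNIFORM ERROR: AN ARBITRARY FLOW IN EACH DIRECTION

Locally uniform limits do satisfy (2), since composition is continuous. The next result shows that no other relation survives among the flows along finitely many directions.

**Theorem 2 (Independent flows from two shared fields).** *Let $d\ge2$. Let $\alpha_1,\dots,\alpha_m\in\mathbb R^K$ be nonzero and pairwise nonparallel, and let $f_1,\dots,f_m$ be bounded Lipschitz vector fields on $\mathbb R^d$. For every compact $C\subset\mathbb R^d$ and all $T,\varepsilon>0$, there is a compactly supported dictionary $V$ such that*

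$$\big|T^V_{t\alpha_i}(x)-\phi_t^{f_i}(x)\big|<\varepsilon\qquad(x\in C,\ |t|\le T,\ 1\le i\le m).$$

*The columns of $V$ can be taken in the span of two fields.*

**Remark (What a close fit leaves open).** Take the $2^K-1$ nonzero binary codes. Each combination of $K$ treatments may be given its own dynamics, with its own equilibria and attractors, and two shared fields approximate them all. Alternatively, let the $f_i$ come from a true dictionary on the training directions and choose them freely on the query directions. The resulting model is accurate at every training state and dose, yet follows the chosen dynamics on the queries.

The proof changes one code's field at a time. A layered oscillation cancels the effect of a shear on all other codes. A second, coarser oscillation combines disjoint shears into an arbitrary small change. These steps can follow any homotopy that avoids zeros, and a topological construction supplies the required homotopies (Appendices A.4–A.6).

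### 4.3 A CONTINUUM OF DIRECTIONS

Interventions often preserve some feature of the state. One preserved coordinate is enough to treat infinitely many directions.

**Theorem 3 (Mixtures with a preserved coordinate).** *Let $d\ge2$, let $\ell$ be a linear form on $\mathbb R^K$, and let $A\subset\{\ell=1\}$ be compact. Let $f:\mathbb R^d\times A\to\mathbb R^d$ be bounded, continuous, and Lipschitz in $x$ uniformly on $A$, with last component zero. For every compact $C\subset\mathbb R^d$ and all $T,\varepsilon>0$, there is a compactly supported dictionary $V$ such that*

$$\big|T^V_{tp}(x)-\phi_t^{f(\cdot,p)}(x)\big|<\varepsilon\qquad(x\in C,\ |t|\le T,\ p\in A).$$

**Remark (Small leakage).** When $A$ is the probability simplex, the theorem covers all nonnegative mixtures. The model changes the preserved coordinate by less than $\varepsilon$. That small motion is what allows the response to depend arbitrarily on the mixture.

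**Proposition 1 (Boundaries).** *(a) Theorems 1 and 2 fail for $d=1$. (b) For $K=d+2$, some continuous family of translations satisfies (2) but cannot be approximated uniformly over all unit codes, even at a single state.*

## 5 WHEN CAN THE CONSTRAINTS BE CHOSEN FROM DATA?

### 5.1 ENDPOINT OBSERVATIONS

Let $d\ge2$ and let $B$ have radius $R$. Fix a training law $P$ and a query law $Q$, both as in Theorem 1. The data are $n$ independent triples $(x,\alpha,F(x,\alpha)+sZ)$, where $(x,\alpha)\sim P$, $s>0$, and $Z$ is independent standard Gaussian noise. Let $\mathcal M$ be the dictionaries compactly supported in $B$.

**Corollary 1 (Testing, prediction, and selection).** *For every $n$:*

*(a) If a test rejects with probability at most $\gamma$ whenever $F=T^V$ with $V\in\mathcal M$, then it rejects with probability at most $\gamma$ for every Borel $F$ with values in $B$.*

*Suppose also that $P$ and $Q$ are mutually singular, as when they use disjoint sets of codes.*

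*(b) The minimax query risk equals that of predicting the center of $B$:*

$$\inf_{\widehat F}\ \sup_{V\in\mathcal M}\ \mathbb E\,\big\|\widehat F-T^V\big\|_{L^2(Q)}^2=R^2.$$

*(c) Fix two $B$-valued predictors that differ in $L^2(Q)$. For every rule that selects one from the data and every $\varepsilon>0$, there is a true $V\in\mathcal M$ under which the rule selects the one with larger query error with probability at least $1/2-\varepsilon$.*

**Remark (The selection question).** Anonymous (2026) ask how to choose constraints reliably from a new task's training data. Corollary 1 rules out a guarantee that holds uniformly over this model class, even when MPT is correctly specified. Comparing fitted models on heldout targets remains meaningful. A guarantee made before those targets are seen needs a further assumption.

### 5.2 TWO CONDITIONS THAT RESTORE ADDITIVITY

Example (3) shows that bounded speeds and bounded Jacobians do not ensure transfer between directions. Accurate Jacobians do.

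**Proposition 2 (Transfer from Jacobian accuracy).** *Let $V,V^\star$ be dictionaries, with each $v_k^\star$ bounded by $M$ and $L$-Lipschitz. Let $t_0>0$ satisfy $e^{Lt_0}\le5/4$. Suppose that, for every $k$ and $0\le t\le t_0$,*

$$\|\phi_{t_0}^{v_k}-\phi_{t_0}^{v_k^\star}\|_\infty\le\varepsilon,\qquad\|D\phi_t^{v_k}-D\phi_t^{v_k^\star}\|_\infty\le\delta\le\tfrac14.$$

*Then every code satisfies*

$$\|T_\alpha^V-T_\alpha^{V^\star}\|_\infty\le2|\alpha|_1e^{L|\alpha|_1}\big(\varepsilon/t_0+\delta M\big).$$

The bound involves no norm of the fitted fields. The second condition is architectural and needs no derivative observations.

**Proposition 3 (Additivity under volume preservation).** *If the columns of $V$ are divergence-free and bounded by $M$, then for every $\psi\in C_c^1(\mathbb R^d)$,*

$$\Big|\int\psi(x)\big(T^V_\alpha(x)-x-V(x)\alpha\big)\,dx\Big|\le\tfrac12M^2|\alpha|_1^2\,\|\nabla\psi\|_{L^1}.\tag{4}$$

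*Hence, if the conclusion of Theorem 2 holds for all $C,T,\varepsilon$ with such dictionaries and a common $M$, then $\sum_ic_i\alpha_i=0$ implies $\sum_ic_if_i=0$.*

**Remark (A common averaging measure).** Volume preservation makes all codes average the fields with the same weight, which removes the mechanism of Section 3.2. Equation (4) is a local version of the classical additivity of mass flow (Fathi, 1980).

## 6 LIMITATIONS

The approximation theorems give no bounds on speed, frequency, network width, or solver steps. They carry over to sufficiently wide tanh networks with sufficiently fine RK4 integration, by uniform approximation of the fields (Pinkus, 1999) and Gronwall's inequality. They do not say that a small network or a particular optimizer finds these solutions, and they do not contradict the reported empirical gains of MPT.

Corollary 1 fixes both design laws independently of the true response. It does not cover a query whose source law is defined to be the output law of a training edge. For a continuum of directions without a preserved coordinate, we give an obstruction but do not characterize the uniform limits.

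## 7 CONCLUSION

In two or more dimensions, with no bound on the fields, the effect of sharing generators depends on how error is measured. Mean-square limits retain none of the constraints at nonzero codes. Uniform limits retain reversal and scaling, while the flows along finitely many different directions remain independent. Guarantees for unseen combinations therefore need information beyond endpoint fit and linearity in the code. Jacobian accuracy is one sufficient source of that information.

## A PROOFS AND APPROXIMATION BOUNDARIES

We first prove Theorem 3 and deduce Theorem 1. The proof of Theorem 2 is independent of both and occupies Appendices A.4–A.6. Appendix A.7 proves the remaining statements.

### A.1 NOTATION AND COMPARISON OF FLOWS

For a vector $u$ and a linear form $\ell$, let $u\otimes\ell$ be the map $\alpha\mapsto\ell(\alpha)u$. Pushforward by a diffeomorphism $\Phi$ is written $\Phi_*$ and acts on dictionaries column by column. Define

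$$\Delta(u,w)=\sup\big\{|\phi_t^u(x)-\phi_t^w(x)|:x\in\mathbb R^d,\ |t|\le1\big\}.$$

In Theorems 2 and 3 we may take $T=1$, by multiplying the targets by $T$ and dividing the resulting dictionary by $T$.

We use two standard consequences of isotopy extension (Hirsch, 1976, Chapter 8).

**(D1)** In a connected open subset of $\mathbb R^d$, $d\ge2$, a compactly supported diffeomorphism sends any finite list of distinct points to any other such list of the same length.

**(D2)** Every orientation-preserving germ of a diffeomorphism fixing $z$ is the germ of a diffeomorphism supported in an arbitrarily small ball about $z$.

**Lemma 1 (Comparison).** *Let $u\in\mathcal X$, and let $w$ be bounded and $L$-Lipschitz.*

*(a) If $\Psi$ is a $C^1$ map with $\|\Psi-\mathrm{Id}\|_\infty\le r$ and $\|D\Psi\,u-w\|_\infty\le r$, then $\Delta(u,w)\le(3+L)e^Lr$.*

*(b) If $\Phi$ is a diffeomorphism with $\|\Phi-\mathrm{Id}\|_\infty\le r$, then $\Delta(\Phi_*u,w)\le\Delta(u,w)+(1+e^L)r$.*

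*Proof.* For (a), the curve $y(t)=\Psi(\phi_t^u(x))$ satisfies $|y(0)-x|\le r$ and $|\dot y-w(y)|\le(1+L)r$. Gronwall's inequality gives $|y(t)-\phi_t^w(x)|\le(2+L)e^Lr$, and $|y(t)-\phi_t^u(x)|\le r$. For (b), use $\phi_t^{\Phi_*u}=\Phi\circ\phi_t^u\circ\Phi^{-1}$ and the Lipschitz bound $e^L$ for $\phi_t^w$. □

### A.2 PROOF OF THEOREM 3

Multiply $f$ by a smooth cutoff equal to one on a ball containing all its trajectories from $C$ for $|t|\le1$. Fix $0<\sigma<1/2$. A partition of unity in $p$ and mollification in $x$ give a finite sum with

$$\Big|f(x,p)-\sum_n\pi_n(p)g_n(x)\Big|<\sigma.$$

Here $\pi_n\in C(A)$, and each $g_n$ is smooth and compactly supported, with last component zero.

Let $N$ be the set of linear forms $\nu$ with $|\nu(p)-1|<\sigma$ on $A$. It is a convex open neighborhood of $\ell$. The functions $p\mapsto1/\nu(p)$, $\nu\in N$, span a dense subspace of $C(A)$. Indeed, suppose a signed measure annihilates them. Differentiating in $\nu$ at $\ell$ shows that it annihilates every monomial in $p$, so it is zero.

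Finitely many forms in $N$ therefore suffice to approximate all the $\pi_n$ as closely as we wish. Choose a smooth $2\pi$-periodic loop $\nu_\theta$ in $N$ that rests at each of these forms on an interval. Choose smooth periodic functions $\beta_n(\theta)$ supported in these intervals, with integrals giving the required coefficients. Then $b(x,\theta)=\sum_n\beta_n(\theta)g_n(x)$ can be made to satisfy

$$\big|\langle b/\nu_\theta(p)\rangle-f(x,p)\big|<2\sigma.$$

Put $\bar f=\langle b/\nu_\theta(p)\rangle/\langle1/\nu_\theta(p)\rangle$. The harmonic mean of $\nu_\theta(p)$ is within $\sigma$ of one, so $|\bar f-f|\le(3+\|f\|_\infty)\sigma$.

Define

$$V(x)\alpha=\ell(\alpha)\,b(x,\lambda x_d)+\sigma\,\nu_{\lambda x_d}(\alpha)\,e_d.$$

For $p\in A$, set

$$X_p(x,\theta)=\int_0^\theta\frac{\bar f(x,p)-b(x,s)}{\sigma\nu_s(p)}\,ds,\qquad\Psi_p(x)=x+\lambda^{-1}X_p(x,\lambda x_d).$$

The definition of $\bar f$ makes $X_p$ periodic. Since the last component of $Vp$ is $\sigma\nu_{\lambda x_d}(p)$,

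$$D\Psi_p\,Vp=\bar f+\sigma\nu_{\lambda x_d}(p)e_d+O(1/\lambda),$$

uniformly in $x$ and $p$. Choose $\sigma$ small and then $\lambda$ large. Lemma 1(a) gives $\Delta(Vp,f(\cdot,p))<\varepsilon$ for all $p\in A$. Finally, cut off $V$ outside a ball containing the relevant trajectories. □

### A.3 PROOF OF THEOREM 1

*Discretization.* By $L^2$ approximation, we may assume that $F$ is continuous on $\mathbb R^d\times\mathbb R^K$, with values in $B$. By Fubini's theorem, some linear form $\ell$ has $P(\ell(\alpha)=0)=0$. Write $\alpha=tp$ with $t=\ell(\alpha)$ and $\ell(p)=1$.

Fix $\delta>0$. Discard a small mass on which $|t|$ is near zero. Partition the remaining ranges of $x$, $t$, and $p$ by fine half-open grids, and shrink each grid cell to a closed one. This gives three finite families, each pairwise disjoint:

- closed cubes $Q_k\subset B$ of diameter less than $\delta$;
- compact intervals $I_n\subset\mathbb R\setminus\{0\}$;
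- compact sets $A_q\subset\{\ell=1\}$.

We can arrange that the products $Q_k\times I_n\times A_q$ carry mass greater than $1-\delta$, and that $F$ is within $\delta$ of a constant $y_{knq}\in B$ on each product.

*Separating the codes.* Suppose $0<t_-\le|t|\le t_+$ on all the $I_n$, and put $c_q=(2t_+/t_-)^q$. The intervals $c_qI_n$ are pairwise disjoint. Hence the points and segments

$$a_k=ke_d,\qquad S_{knq}=a_k+c_qI_n\,e_1$$

are pairwise disjoint.

There is a diffeomorphism $G:\mathbb R^d\to B$ that sends $a_k$ to the center of $Q_k$ and $S_{knq}$ into the open $\delta$-ball about $y_{knq}$. To obtain it, use (D1) to place the $a_k$ and one point of each segment. Then precompose with a diffeomorphism that contracts each segment toward its chosen point, inside disjoint convex neighborhoods that avoid the $a_k$.

Apply Theorem 3 with $A=\bigcup_qA_q$ and $f(x,p)=c_qe_1$ for $p\in A_q$. We obtain a compactly supported dictionary $W$ such that

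$$|G(T^W_{tp}(a))-y_{knq}|<\delta\qquad(t\in I_n,\ p\in A_q)$$

for $a=a_k$. By compactness, the same holds for all $a$ in a neighborhood $N_k$ of $a_k$.

*Extending from points to cubes.* Enlarge the $Q_k$ to disjoint open cubes in $B$, still of diameter less than $\delta$. Choose a diffeomorphism $\Psi$ supported in these cubes with $\Psi^{-1}(Q_k)\subset G(N_k)$. It moves every point by less than $\delta$. The dictionary $V=(\Psi\circ G)_*W$ is compactly supported in $B$, and on $B$

$$T_\alpha^V=\Psi\circ G\circ T_\alpha^W\circ G^{-1}\circ\Psi^{-1}.$$

On each product cell, this prediction is within $2\delta$ of $y_{knq}$ and within $3\delta$ of $F$. Elsewhere both values lie in $B$. The mean squared error is at most $9\delta^2+\delta\,\mathrm{diam}(B)^2$, which tends to zero with $\delta$. Density in $L^2(P;\mathbb R^d)$ follows by truncating the response and enlarging $B$. □

### A.4 CHANGING ONE CODE AT A TIME

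Theorem 2 is immediate for $m=1$, so let $m\ge2$. A generic linear map $\pi:\mathbb R^K\to\mathbb R^2$ keeps the codes pairwise nonparallel, since each $\det(\pi\alpha_i,\pi\alpha_k)$ is a nonzero polynomial in $\pi$. Composing a two-column dictionary with $\pi$ reduces the theorem to $K=2$, which we now assume.

Write $u_i=V\alpha_i$. For each $j$, choose linear forms with $\ell_j\ne0$, $\ell_j(\alpha_j)=0$, and $\ell_j'(\alpha_j)=1$. For fixed $j$, we have $V=v\otimes\ell_j+u_j\otimes\ell_j'$ for some field $v$. Thus

$$u_i=c_i(v+p_iu_j),\qquad c_i=\ell_j(\alpha_i)\ne0,\qquad p_i=\ell_j'(\alpha_i)/c_i\qquad(i\ne j).\tag{5}$$

The numbers $p_i$ are distinct because the codes are nonparallel.

Fix a bounded open set $U$. Call $V$ *regular* if no $u_i$ vanishes in $U$. Write $u\sim u'$ if the two fields are joined by a homotopy of continuous fields that has no zeros in $U$ and is stationary outside a compact subset of $U$.

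A regular dictionary $V'$ is an *$\varepsilon$-update of $V$ at $j$* if it equals $V$ outside a compact subset of $U$ and

$$u_i'\sim u_i,\qquad\Delta(u_i',u_i)<\varepsilon\qquad(i\ne j).$$

Updates at $j$ compose, and their errors add.

**Lemma 2 (A shear seen by one code).** *Let $V$ be regular, and let $\xi,\tau$ be orthogonal unit vectors. Let $O\subset U$ be open, with $\xi\cdot u_i\ne0$ on $O$ for every $i$, including $j$. For every $\eta\in C_c^\infty(O)$ and $\varepsilon>0$, there is an $\varepsilon$-update at $j$ that equals $V$ outside $O$ and has $u_j'=u_j+\eta\tau$.*

*Proof.* For $i\ne j$, put $q_i=\xi\cdot(v+p_iu_j)$. On $O$ these functions are nonzero by (5). They are pairwise distinct at each point because $\xi\cdot u_j\ne0$.

Choose $\kappa\in C_c^\infty(O;[0,1])$ equal to one near $\operatorname{supp}\eta$. Take $\sigma>0$ smaller than every $|q_i|$ on $\operatorname{supp}\kappa$. For $x$ near $\operatorname{supp}\eta$, the functions

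$$\omega_i(x,\theta)=\frac1{q_i(x)+\sigma\cos\theta}\qquad(i\ne j)$$

are linearly independent in $\theta$, since they are rational functions of $\cos\theta$ with distinct poles. Their Gram matrix is smooth and invertible. Solving the Gram system gives a smooth function $\beta(x,\theta)$ in their span with

$$\langle(p_i+\beta)\,\omega_i\rangle=0\qquad(i\ne j).\tag{6}$$

With $\theta=\lambda\,\xi\cdot x$, define

$$V'=V+\eta\tau\otimes\ell_j'+\big(\sigma\kappa\cos\theta\;\xi+\eta\beta\,\tau\big)\otimes\ell_j.$$

Then $u_j'=u_j+\eta\tau$, and for $i\ne j$,

$$u_i'=u_i+c_i\sigma\kappa\cos\theta\;\xi+c_i\eta(p_i+\beta)\tau,\qquad\xi\cdot u_i'=c_i(q_i+\sigma\kappa\cos\theta).$$

The sign of every $\xi$-component on $O$ is unchanged. Hence $V'$ is regular, and straight-line homotopies give $u_i'\sim u_i$.

By (6), the function $\chi_i(x,\theta)=-\eta(x)\int_0^\theta(p_i+\beta)\omega_i$ is periodic. Put $\Psi_i(x)=x+\lambda^{-1}\chi_i(x,\lambda\xi\cdot x)\tau$. Since $\kappa=1$ on $\operatorname{supp}\eta$,

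$$D\Psi_i\,u_i'=u_i'+(\partial_\theta\chi_i)(\xi\cdot u_i')\tau+O(1/\lambda)=u_i+c_i\sigma\kappa\cos\theta\;\xi+O(1/\lambda).$$

Choose $\sigma$ small and then $\lambda$ large, and apply Lemma 1(a) with $w=u_i$. □

Overlapping shears cannot simply be applied in succession, because the first may destroy the transversality needed by the second. The next lemma places them in disjoint layers. Its step size does not depend on the other fields, which is what permits iteration.

**Lemma 3 (An arbitrary small change).** *There is $c_0=c_0(d,m)\in(0,1]$ with the following property. Let $V$ be regular, $h\in C_c^\infty(U;\mathbb R^d)$, and $g=u_j+h$. Suppose a unit vector $\zeta$ satisfies $\zeta\cdot g>0$ and $|h|\le c_0\,\zeta\cdot g$ on $\operatorname{supp}h$. Then for every $\varepsilon>0$ there is an $\varepsilon$-update at $j$ with $u_j'=g$.*

*Proof. Decomposition into shears.* Fix $m(d-1)+2$ unit vectors, any $d$ of which are linearly independent. For each of them, choose an orthonormal basis of its orthogonal complement. List the resulting orthogonal pairs as $(\xi_r,\tau_r)$, and put

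$$O_r=\{x\in U:\ \xi_r\cdot u_i(x)\ne0\text{ for all }i\}.$$

At a point of $U$, each $u_i$ is orthogonal to at most $d-1$ of the fixed vectors. At least two of them are therefore orthogonal to no $u_i$, and their orthogonal complements together span $\mathbb R^d$. So every point has a neighborhood contained in $O_r$ for a set of indices whose $\tau_r$ form a basis. A partition of unity gives

$$h=\sum_r\eta_r\tau_r,\qquad\eta_r\in C_c^\infty(O_r),\qquad|\eta_r|\le C_0|h|,$$

where $C_0$ depends only on the fixed list.

*Disjoint layers.* Fix smooth $2\pi$-periodic functions $\rho_r$ with mean one and pairwise disjoint supports. Define

$$Y(x,\theta)=\sum_r\frac{\eta_r(x)\tau_r}{\zeta\cdot g(x)}\int_0^\theta(\rho_r-1),\qquad\Phi(x)=x+\mu^{-1}Y(x,\mu\,\zeta\cdot x),$$

with $Y=0$ outside $\operatorname{supp}h$. The function $Y$ is smooth and periodic. Choose $c_0$, depending only on the fixed list and profiles, so that $|\partial_\theta Y|\le1/4$.

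For large $\mu$ we have $\|D\Phi-I\|_\infty\le1/2$. The maps $\mathrm{Id}+s(\Phi-\mathrm{Id})$, $0\le s\le1$, are then diffeomorphisms supported in $\operatorname{supp}h$. Differentiation gives

$$D\Phi\,g=g+\sum_r(\rho_r-1)\eta_r\tau_r+O(1/\mu)=u_j+\sum_r\rho_r\eta_r\tau_r+O(1/\mu),$$

with $\rho_r$ evaluated at $\mu\,\zeta\cdot x$. Since $\Phi-\mathrm{Id}=O(1/\mu)$, it follows that

$$\Phi_*g=u_j+\sum_r\widetilde\eta_r\tau_r+E,\qquad\widetilde\eta_r(y)=\rho_r\big(\mu\,\zeta\cdot\Phi^{-1}(y)\big)\eta_r(y).\tag{7}$$

Here $E$ is smooth, supported in $\operatorname{supp}h$, and $O(1/\mu)$ uniformly. The supports of the $\widetilde\eta_r$ are pairwise disjoint, and each lies in $\operatorname{supp}\eta_r$.

*The update.* Put $V^1=V+E\otimes\ell_j'$. For large $\mu$, compactness and Lemma 1(a) with $\Psi=\mathrm{Id}$ show that $V^1$ is an $\varepsilon/3$-update at $j$. Also $\xi_r\cdot u_i^1\ne0$ on $\operatorname{supp}\eta_r$ for all $i$ and $r$. Fix such a $\mu$, large enough that

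$$(1+e^{\operatorname{Lip}u_i})\|\Phi-\mathrm{Id}\|_\infty<\varepsilon/3\quad\text{for every }i.$$

Choose disjoint open neighborhoods of the sets $\operatorname{supp}\widetilde\eta_r$ in $U$ on which the corresponding transversality persists. Apply Lemma 2 in each. This gives an $\varepsilon/3$-update $V^2$ of $V^1$, and (7) shows that $u_j^2=\Phi_*g$.

Finally, let $V'=(\Phi^{-1})_*V^2$. Then $u_j'=g$. The isotopy above gives $u_i'\sim u_i^2$, and Lemma 1(b) gives $\Delta(u_i',u_i)<\varepsilon$ for $i\ne j$. □

### A.5 FOLLOWING A HOMOTOPY

**Proposition 4 (Approximation within homotopy classes).** *Let $V$ be regular, and let $g_i\in\mathcal X$ satisfy $g_i\sim V\alpha_i$ for all $i$. For every $\varepsilon>0$, there is a dictionary $V'$, equal to $V$ outside a compact subset of $U$, with $\Delta(V'\alpha_i,g_i)<\varepsilon$ for all $i$.*

*Proof.* We first show that whenever $u_j\sim g_j$, there is an $\varepsilon/m$-update at $j$ with $u_j'=g_j$.

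Let $g^s$ be a homotopy from $u_j$ to $g_j$. Mollify in $x$ its difference from the straight-line homotopy. We may then assume that each $g^s$ is smooth, that the homotopy is stationary outside a compact set $S\subset U$, and that $|g^s|\ge b>0$ on $S$.

Choose $0=s_0<\dots<s_N=1$ with $\|g^{s_{n+1}}-g^{s_n}\|_\infty\le c_0b/4$. For each $n$, choose a finite smooth partition of unity $(\psi_k)$ on $S$ and unit vectors $\zeta_k$ such that $\zeta_k\cdot g^{s_n}\ge b/2$ on $S\cap\operatorname{supp}\psi_k$.

Pass from $g^{s_n}$ to $g^{s_{n+1}}$ by adding the increments $h_k=\psi_k(g^{s_{n+1}}-g^{s_n})$ one at a time. Each intermediate field $g$ is within $b/4$ of $g^{s_n}$. On $\operatorname{supp}h_k$ we therefore have $\zeta_k\cdot g\ge b/4$ and $|h_k|\le c_0\,\zeta_k\cdot g$, so Lemma 3 applies. The list of increments is finite and is fixed before any of them is applied. Their errors can thus be chosen to sum to less than $\varepsilon/m$.

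Now perform this update for $j=1,\dots,m$ in turn. Updates at other indices preserve the relation $u_j\sim g_j$, so every stage is available. Stage $j$ makes $u_j=g_j$ exactly. The later stages change its flow by less than $\varepsilon$ in total. □

### A.6 ZEROS OF THE TARGETS AND PROOF OF THEOREM 2

It remains to find an initial dictionary in the correct homotopy classes.

**Lemma 4 (Initial dictionary).** *Let $B'\Subset B$ be open balls and $f_1,\dots,f_m\in\mathcal X$. Suppose the set $Z$ of points in $\overline B$ where some $f_i$ vanishes is finite and lies in $B$. Suppose also that, near $Z$, a smooth matrix field $W$ satisfies $W\alpha_i=f_i$ for all $i$. For $U=B\setminus Z$, there are a regular compactly supported dictionary $V$ and fields $g_i\in\mathcal X$ such that $g_i\sim V\alpha_i$ and $g_i=f_i$ on $B'$.*

*Proof.* Let

$$\mathcal N=\{A\in\mathbb R^{d\times2}:A\alpha_i\ne0\text{ for all }i\}.$$

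This set is path connected, being the complement of finitely many subspaces of codimension $d\ge2$.

By (D1), choose coordinates on $\overline B$ in which $Z$ lies on a diameter. Let $\Gamma$ consist of small disjoint closed balls about the points of $Z$, together with the segments of the diameter between consecutive balls. If $Z$ is empty, let $\Gamma$ be a point. There is a strong deformation retraction $R_s$ of $\overline B$ onto $\Gamma$ that moves no point outside $Z$ into $Z$: move perpendicularly to the diameter, and then along its two end pieces.

On the small balls, $W$ is already defined. We extend it along each connecting segment by a path in $\mathcal N$. We require $W\alpha_i$ to be homotopic to $f_i$ on that segment, in $\mathbb R^d\setminus\{0\}$ and relative to the endpoints, for every $i$.

For $d\ge3$, every path works because $\mathbb R^d\setminus\{0\}$ is simply connected. For $d=2$ and small $\sigma>0$, consider the loop

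$$A_\theta=e_1\otimes\ell_j+\sigma(\cos\theta,\sin\theta)\otimes\ell_j'$$

in $\mathcal N$. Its image $A_\theta\alpha_j$ winds once around zero, while $A_\theta\alpha_i$ has winding number zero for $i\ne j$. Inserting such loops and their reverses corrects the $m$ winding numbers independently. If $Z$ is empty, give $W$ any value in $\mathcal N$ and use that $\mathbb R^d\setminus\{0\}$ is connected.

Put $V=W\circ R_1$ on $\overline B$. For each $i$,

$$V\alpha_i=(W\alpha_i)\circ R_1\simeq f_i\circ R_1\simeq f_i,$$

through homotopies that are stationary near $Z$ and have no zeros outside $Z$. Nonvanishing on a compact set survives uniform approximation. We may therefore make $V$ and these homotopies $H_i(x,s)$ smooth without changing them near $Z$, with $H_i(\cdot,0)=V\alpha_i$ and $H_i(\cdot,1)=f_i$.

Extend $V$ to a compactly supported dictionary. Choose $\psi\in C_c^\infty(B;[0,1])$ equal to one on $B'$. Set $g_i(x)=H_i(x,\psi(x))$ on $B$ and $g_i=V\alpha_i$ elsewhere. The homotopy $H_i(x,s\psi(x))$ gives $g_i\sim V\alpha_i$. □

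*Proof of Theorem 2.* Assume $\varepsilon<1$. Let $B'$ be an open ball containing the closed unit neighborhood of all target trajectories from $C$ for $|t|\le1$. We modify the targets in two steps, changing each flow by less than $\varepsilon/2$ in total.

First, mollify the $f_i$. By Sard's theorem, we can successively subtract small regular values so that each zero set is discrete and no two fields share a zero. At each step, only countably many additional values must be avoided. Lemma 1(a) controls the change of flow. Choose a ball $B\Supset B'$ with no zeros on its boundary, and let $Z$ be the finite set of zeros inside it.

Second, consider $z\in Z$, with $f_j(z)=0$. Near $z$, put

$$W=f_j\otimes\ell_j'+e_1\otimes\ell_j.$$

Then $W\alpha_j=f_j$. For $i\ne j$, both $f_i$ and $W\alpha_i$ are nonzero at $z$. By the flow-box theorem, a germ of a diffeomorphism fixing $z$ pushes $f_i$ to $W\alpha_i$. Since $d\ge2$, reflecting a transverse flow-box coordinate lets us take this germ orientation preserving.

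By (D2), the germ is realized by a diffeomorphism supported in an arbitrarily small ball about $z$. Replace $f_i$ by its pushforward. Its zero set is unchanged, and Lemma 1(b) controls the change of flow. Do this at every point of $Z$, using disjoint balls.

The modified fields satisfy the assumptions of Lemma 4. Apply that lemma and then Proposition 4 with tolerance $\varepsilon/2$. The modified trajectories from $C$ stay in $B'$, where $g_i=f_i$. The resulting dictionary therefore approximates the original target flows within $\varepsilon$ on $C$. □

### A.7 BOUNDARIES AND CONSEQUENCES

*Proof of Proposition 1.* For (a), one-dimensional flow maps are increasing, so they cannot approximate $x\mapsto-x$ in mean square under the uniform law on an interval. Also, if codes $(1,0)$ and $(0,1)$ both move a point to the right, then both fields are positive there. Code $(1,1)$ must move it to the right as well, which excludes the constant targets $1,1,-1$.

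For (b), write $\alpha=(a_1,\dots,a_{d+2})$ and consider translation by

$$f(\alpha)=\big(a_1,\dots,a_{d-1},\ (a_d^3+a_{d+1}^3+a_{d+2}^3)^{1/3}\big).$$

Since $f(t\alpha)=tf(\alpha)$, this family satisfies (2). For any dictionary, $\ker V(0)$ contains a two-dimensional plane, and $T_\alpha^V(0)=0$ on that plane. Suppose $T^{V_n}_\alpha(0)\to f(\alpha)$ uniformly over unit codes. A subsequence of these planes converges to a plane on which $f$ vanishes. This is impossible because $a^3+b^3+c^3$ has no linear factor. □

*Proof of Corollary 1.* The data laws for responses $F$ and $F'$ have Kullback–Leibler divergence $n\|F-F'\|_{L^2(P)}^2/(2s^2)$. Theorem 1 and Pinsker's inequality show that the laws from $\mathcal M$ approximate the law of every $B$-valued response in total variation. This proves (a).

Now let $G_0,G_1$ be $B$-valued predictors. Let $F_k$ equal the center of $B$ on a set of full $P$-measure and zero $Q$-measure, and equal $G_k$ elsewhere. Apply Theorem 1 to $(P+Q)/2$. We obtain $V_0,V_1\in\mathcal M$ whose data laws have arbitrarily small total variation distance $\eta$, with $T^{V_k}$ arbitrarily close to $G_k$ in $L^2(Q)$.

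If $G_0\ne G_1$ in $L^2(Q)$, then $G_k$ is the better predictor under $V_k$. The two probabilities of a wrong selection sum to at least $1-\eta$, which proves (c).

For (b), every estimate satisfies

$$\|\widehat F-T^{V_0}\|^2+\|\widehat F-T^{V_1}\|^2\ge\tfrac12\|T^{V_0}-T^{V_1}\|^2$$

in $L^2(Q)$. Integrating against the minimum of the two data laws bounds the larger risk below by $\frac14(1-\eta)\|T^{V_0}-T^{V_1}\|^2$. Taking $G_0,G_1$ to be constants near opposite ends of a diameter gives the lower bound $R^2$. Predicting the center gives the upper bound. □

*Proof of Proposition 2.* An autonomous flow satisfies $\partial_t\phi_t^v(x)=D\phi_t^v(x)v(x)$. Hence

$$\phi_{t_0}^v(x)-x=t_0J^v(x)v(x),\qquad J^v=\frac1{t_0}\int_0^{t_0}D\phi_t^v\,dt.$$

For corresponding columns $v,v^\star$, we have $\|J^{v^\star}-I\|\le1/4$ and $\|J^v-J^{v^\star}\|\le\delta$ in operator norm. Thus $\|(J^v)^{-1}\|\le2$. The identity

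$$J^v(v-v^\star)=(J^vv-J^{v^\star}v^\star)-(J^v-J^{v^\star})v^\star$$

gives $\|v-v^\star\|_\infty\le2(\varepsilon/t_0+\delta M)$. Sum over the columns, and apply Gronwall's inequality with the Lipschitz constant $L|\alpha|_1$ of $V^\star\alpha$. □

*Proof of Proposition 3.* Put $u=V\alpha$. Its flow preserves volume, so

$$\int\psi(x)(T_\alpha^V(x)-x)\,dx=\int_0^1\!\!\int\psi(\phi_{-s}^u(y))\,u(y)\,dy\,ds.$$

Volume preservation also gives $\|\psi\circ\phi_{-s}^u-\psi\|_{L^1}\le s\|u\|_\infty\|\nabla\psi\|_{L^1}$. Since $\|u\|_\infty\le M|\alpha|_1$, Eq. (4) follows.

If $\sum_ic_i\alpha_i=0$, apply (4) to the codes $t\alpha_i$ and sum with weights $c_i$. The terms involving $V\alpha_i$ cancel. Passing to the limit flows gives

$$\sum_ic_i\int\psi(x)\big(\phi_t^{f_i}(x)-x\big)\,dx=O(t^2).$$

Divide by $t$ and let $t\to0$. Then $\int\psi\sum_ic_if_i=0$ for every $\psi$, so $\sum_ic_if_i=0$. □
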